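# How much can Krylov recycling save? Sharp evaluation counts for nonlinear equations with a regular Newton path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear accelerators such as nlTGCR keep Jacobian information that inexact Newton methods throw away. We determine the worst-case value of this information. We consider systems $f(x)=0$ whose Jacobian is Lipschitz, is uniformly invertible along the Newton path, and differs from a known multiple of the identity by a matrix of rank at most $r$. The last condition is void when $r$ is the dimension. The cost is the number of function values and Jacobian–vector products used by a deterministic method in exact arithmetic. A Krylov solve started from scratch can require order $r$ products. We prove that, after a start-up cost of order $r$, the optimal cost per damped Newton step is of order $r/\log r$ for general Jacobians, $r^{1/2}$ for symmetric Jacobians, and $r^{1/3}$ for symmetric Jacobians that are positive definite along the path. Near the solution, the optimal average cost of doubling the number of correct digits is of order $r/\log r$ in all three cases. The lower bounds allow unlimited memory. They hold for large $r$ and for Kantorovich numbers between an absolute constant and $2^{r/4}$.

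**Key words.** Nonlinear acceleration, Krylov subspace recycling, inexact Newton methods, quasi-Newton methods, oracle complexity

**AMS subject classifications.** 65H10, 65F10, 65Y20, 68Q17

## 1. Introduction

Consider a system of equations
$$
f(x)=0,\qquad f:\mathbb R^n\to\mathbb R^n, \tag{1.1}
$$
whose Jacobian $J(x)$ is available only through products $J(x)v$. An inexact Newton method [8] builds a new Krylov subspace at each iterate. Broyden's methods [4], Anderson acceleration [2] and recycling solvers [17, 20] instead carry information from one iterate to the next.

The nlTGCR algorithm of He, Tang, Zhao, Saad and Xi [12] rests on two expectations. One is that Jacobian–vector products from earlier iterates remain useful. The other is that a nonlinear solver should profit from a symmetric Jacobian. The experiments in [12] support both. The convergence theorem there, however, assumes that the stored subspace gives a fixed residual reduction at each step. It therefore does not say how many products are saved.

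This paper determines how many products *any* deterministic method can save, and shows that the answer depends on symmetry. Suppose that $J$ is $M$-Lipschitz, that $\|J^{-1}\|\le1/\mu$ along the Newton path from $x_0$, and that $J(x)$ is a rank-$r$ modification of a multiple of the identity. Let $K$ be a bound on the Kantorovich number $M\|f(x_0)\|/\mu^2$. Newton's method reaches the residual $\varepsilon\mu^2/M$ in $O(K)$ damped steps and $O(\log\log(1/\varepsilon))$ full steps. With a fresh Krylov subspace, each step costs $O(r)$ products.

We prove that the optimal number of evaluations is, up to absolute constants,
$$
r+\frac{r}{m}\,K+\frac{r}{\log r}\,\log\log\frac1\varepsilon , \tag{1.2}
$$
provided that $r$ is large and $K_0\le K\le 2^{r/4}$ (Theorem 4.8). Here $m$ is the number of damped steps for which one Krylov subspace is worth keeping.

| Jacobian | Cost of a solve with a subspace $t$ steps old | $m$ | Optimal cost per damped step |
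|---|---|---|---|
| general | $O(2^t)$ | $\lceil\log_2 r\rceil$ | $\Theta(r/\log r)$ |
| symmetric | $O(1+t)$ | $\lceil r^{1/2}\rceil$ | $\Theta(r^{1/2})$ |
| symmetric, positive definite on the path | $O(\sqrt{1+t})$ | $\lceil r^{2/3}\rceil$ | $\Theta(r^{1/3})$ |

Without symmetry, then, no deterministic quasi-Newton, Anderson or recycling scheme improves on the worst-case cost of Newton–GMRES by more than a logarithm. With symmetry the saving in the damped phase is polynomial, and its exponent is known exactly.

Most of the work lies in the lower bound for the middle term of (1.2). It must force a method to relearn the Jacobian many times in the *same* $r$-dimensional space, although $r$ products reveal the whole Jacobian at any one point.

## 2. Background: Inexact Newton, recycling, and the cost model

**Notation.** Norms are Euclidean or spectral unless stated otherwise. The letters $c,C,C_1,\dots$ denote positive absolute constants; $c$ and $C$ may change from line to line. Logarithms are to base 2.

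### 2.1. Damped Newton methods

Let $\mu,M,K>0$, $\lambda\ge\mu$ and $2\le r\le n$ be given. We consider pairs $(f,x_0)$ with $f\in C^1$ that satisfy the following conditions.

**Assumption 1.** $\|J(x)-J(y)\|\le M\|x-y\|$ for all $x,y$.

**Assumption 2.** There is a continuous curve $\gamma:[0,1]\to\mathbb R^n$ with $\gamma(0)=x_0$ such that
$$
f(\gamma(t))=(1-t)f(x_0),\qquad \|J(\gamma(t))^{-1}\|\le1/\mu .
$$

**Assumption 3.** $\|f(x_0)\|\le K\mu^2/M$.

**Assumption 4.** $\operatorname{rank}(J(x)-\lambda I)\le r$ for all $x$.

The curve $\gamma$ is the Newton path, which damped Newton methods discretize [9]. By the inverse function theorem it is $C^1$, with $\|\gamma'\|\le\|f(x_0)\|/\mu$. Assumption 2 holds, for example, if $\|J^{-1}\|\le1/\mu$ on the level set $\{\|f\|\le\|f(x_0)\|\}$. Assumption 4 is the simplest form of the cluster-plus-outliers model for Newton–Krylov methods [15]. It is no restriction when $r=n$.

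These problems form the **general class**. The **symmetric class** consists of those for which $J(x)$ is symmetric for every $x$. The **definite class** consists of the symmetric problems for which $J(x_0)$ is positive definite. In that case $J\succeq\mu I$ along the whole path, by continuity.

Replacing $f(x)$ by $af(bx)$ with $a,b>0$ changes $\mu$ and $M$ to any desired values and leaves $M\|f\|/\mu^2$ unchanged. We use this rescaling freely.

### 2.2. Reuse of Jacobian information

Keeping a Jacobian for several steps goes back at least to Shamanskii [19]. Brent [3] showed that near a solution this gains a factor of order $\log n$, which is the gain in the last term of (1.2). Limits on the local order of multivariate iterations were studied in [14, 25].

Lazy Hessian methods [6, 10] use periodic refreshing to obtain global upper bounds for minimization and minimax problems. Our algorithm follows the same refreshing principle. Subspace recycling is surveyed in [20], and nested extensions of nlTGCR are developed in [24].

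Lower bounds for one linear system are classical [7, 16]. For nonlinear systems, Yudin and Gasnikov [26] bound the number of linearizations used by methods of Gauss–Newton type. Neither kind of result says whether the cost of a linear solve must be paid again at each linearization. We know of no earlier lower bound for the middle term of (1.2).

### 2.3. The cost model

One **call** takes a pair $(x,v)$ and returns $f(x)$ and $J(x)v$. A **method** knows $x_0$, the class and its parameters. It chooses each call as an arbitrary deterministic function of the previous answers. Its output is the point of its last call.

We write $N(\varepsilon)$ for the least number of calls with which some method guarantees
$$
\|f(x)\|\le\varepsilon\mu^2/M
$$
on the whole class. Throughout, $0<\varepsilon\le1/4$. The model includes finite differences, line searches, restarts, and nlTGCR or Anderson acceleration with any window. Arithmetic and storage are not charged.

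## 3. A recycling Newton–Krylov algorithm

### 3.1. The linear case: slowly varying systems

We first record what can be done with one fixed matrix, called the *anchor*.

**Proposition 3.1.** *Let $J_0$ be nonsingular with $\operatorname{rank}(J_0-\lambda I)\le r$. For $q$ vectors $b$ presented one after another, all vectors $J_0^{-1}b$ can be computed with at most $q+r$ products. If $J_0$ is symmetric, the same holds for $g(J_0)b$, where the function $g$ may change with $b$.*

*Proof.* Put $E=J_0-\lambda I$. Maintain an $E$-invariant subspace $\mathcal U\subseteq\operatorname{Ran}E$, initially $\{0\}$, together with the action of $E$ on it.

Given $b$, compute $u=Eb$. While $u\notin\mathcal U$, add $u$ to $\mathcal U$ and replace $u$ by $Eu$. On exit, $\mathcal U+\operatorname{Span}\{b\}$ is invariant under $J_0$, and the restriction of $J_0$ to it is known. This determines the required vector. Apart from the product $Eb$, each product accompanies an increase of $\dim\mathcal U$, which never exceeds $r$. ∎

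For a nonsingular matrix $A$, put $|e|_A=\|Ae\|$ in the general and symmetric classes. Put $|e|_A=\langle Ae,e\rangle^{1/2}$ in the definite class. If $\|A^{-1}\|\le10/9$, then in either case
$$
\|e\|\le\tfrac{10}9|e|_A,\qquad |A^{-1}y|_A\le\tfrac{10}9\|y\|,\qquad
|e|_{A'}\le\bigl(1+\tfrac{10}9\|A'-A\|\bigr)|e|_A . \tag{3.1}
$$
We call $d$ an **acceptable solution** of $Ad=b$ if
$$
|d-A^{-1}b|_A\le\tfrac14|A^{-1}b|_A . \tag{3.2}
$$

**Proposition 3.2.** *Let $J_0,\dots,J_t$ satisfy*
$$
\|J_i^{-1}\|\le\tfrac{10}9,\qquad \|J_{i+1}-J_i\|\le\tfrac1{25}. \tag{3.3}
$$
*Count a product with any $J_i$, or an application of a function of $J_0$, as one operation. An acceptable solution of $J_td=b$ can be computed in*

1. *fewer than $2^{t+1}$ operations in general;*
2. *$O(1+t)$ operations if the matrices are symmetric;*
3. *$O(\sqrt{1+t})$ operations if they are symmetric positive definite.*

*Proof.* (1) We nest the solvers, as in recursive preconditioning [21]. Define $S_0(b)=J_0^{-1}b$ and
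$$
S_i(b)=d+S_{i-1}(b-J_id),\qquad d=S_{i-1}(b).
$$
Suppose that $S_{i-1}$ reduces every residual for $J_{i-1}$ by the factor $1/4$. Then $\|d\|\le\frac{10}9\cdot\frac54\|b\|$, so
$$
\|b-J_id\|\le\bigl(\tfrac14+\tfrac1{18}\bigr)\|b\|\le\tfrac12\|b\|.
$$
The second application of $S_{i-1}$ halves the residual again. Hence $S_i$ gives acceptable solutions for $J_i$. Its operation count satisfies $n_i=2n_{i-1}+1$ with $n_0=1$.

(2) Let $\Pi=(J_0^2+t^2I)^{1/2}$. Since $\|J_t-J_0\|\le t$, every $v$ satisfies
$$
\|J_tv\|\le\|J_0v\|+t\|v\|\le\sqrt2\,\|\Pi v\|,\qquad
\|\Pi v\|\le\|J_tv\|+2t\|v\|\le(1+3t)\|J_tv\|.
$$
Thus $J_t\Pi^{-1}$ has condition number at most $\sqrt2(1+3t)$. Its transpose $\Pi^{-1}J_t$ can also be applied. By the Chebyshev bound [18], conjugate gradients on the normal equations reduce the residual by the factor $1/4$ in $O(1+t)$ iterations.

(3) Let $\Pi=J_0+tI$. Then $J_t\preceq\Pi\preceq J_t+2tI\preceq(1+3t)J_t$. Conjugate gradients preconditioned by $\Pi$ achieve (3.2) within $\lceil2\sqrt{1+3t}\rceil$ iterations. ∎

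### 3.2. The nonlinear extension

Rescale so that $\mu=M=1$, and take $m$ from the table in Section 1.

**Algorithm 3.1** (Recycling Newton–Krylov)

1. Set $L=\lceil100K\rceil$ and $c_j=(1-j/L)f(x_0)$.
2. For $j=0,\dots,L-1$:
   - If $m$ divides $j$, make $J(x_j)$ the anchor and reset $\mathcal U=\{0\}$.
   - Compute an acceptable solution of $J(x_j)d_j=c_{j+1}-f(x_j)$ by Proposition 3.2. Use the Jacobians at the iterates since the last anchor, and apply functions of the anchor by Proposition 3.1.
   - Set $x_{j+1}=x_j+d_j$.
3. Set $x=x_L$. Until $\|f(x)\|\le\varepsilon$, repeat the following sweep:
   - Make $A=J(x)$ the anchor and reset $\mathcal U=\{0\}$.
   - Perform $r$ chord steps $x\leftarrow x-A^{-1}f(x)$, using Proposition 3.1.

The algorithm stores $O(r)$ vectors. Unlike nlTGCR, it does not merge products from different Jacobians into one linear model. Old products enter only through a preconditioner.

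## 4. Theoretical results

### 4.1. The cost of Algorithm 3.1

**Proposition 4.1.** *Under Assumptions 1–4, Algorithm 3.1 terminates after at most $C$ times (1.2) calls.*

*Proof.* Put $\eta=1/100$, $\gamma_j=\gamma(j/L)$ and $J_j=J(x_j)$. Then $\|c_{j+1}-c_j\|\le\eta$ and $\|\gamma_{j+1}-\gamma_j\|\le\eta$. Within distance $1/10$ of the path we have $\|J^{-1}\|\le10/9$. In the definite class, $J$ is also positive definite there.

We show by induction that
$$
\|x_j-\gamma_j\|\le\tfrac{10}9\eta,\qquad |x_j-\gamma_j|_{J_j}\le\eta. \tag{4.1}
$$
This holds for $j=0$. Assume it for $j$, and let $e=x_j-\gamma_{j+1}$. The segment $[\gamma_j,\gamma_{j+1}]$ lies within $2.2\eta$ of $x_j$. Assumption 1 therefore gives $\|J_j(\gamma_j-\gamma_{j+1})\|\le\eta+2.2\eta^2$. By (3.1), both $\|e\|$ and $|e|_{J_j}$ are at most $2.2\eta$.

The right-hand side of the Newton system is
$$
c_{j+1}-f(x_j)=-J_je+y,\qquad \|y\|\le\tfrac12\|e\|^2 .
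$$
Hence $|J_j^{-1}y|_{J_j}\le0.03\eta$, and the exact step $d^*=-e+J_j^{-1}y$ satisfies $|d^*|_{J_j}\le2.23\eta$. By (3.1) and (3.2),
$$
|x_{j+1}-\gamma_{j+1}|_{J_j}\le0.03\eta+\tfrac14(2.23\eta)\le0.6\eta,\qquad \|d_j\|\le4\eta .
$$
Now (3.1) gives (4.1) for $j+1$. We also obtain $\|J_{j+1}-J_j\|\le1/25$, so (3.3) holds when the next system is solved.

The $m$ steps that share an anchor cost $O(r+2^m)$, $O(r+m^2)$ and $O(r+m^{3/2})$ calls in the three classes. Each of these is $O(r)$. Step 2 therefore costs $O(r+Kr/m)$ calls.

For Step 3, let $x^*=\gamma(1)$. Let $\delta_i$ be the distance to $x^*$ after $i$ chord steps of a sweep, where $\delta_0\le1/50$. On the ball of radius $\delta_0$ about $x^*$ we have $\|J(x)-A\|\le2\delta_0$. It follows that $\delta_{i+1}\le3\delta_0\delta_i$, and that the residual after step $i+1$ is at most $4\delta_0\delta_i$.

At the end of the sweep, both $3\delta_r$ and the residual are thus at most $(3\delta_0)^{r+1}$. After $q\ge1$ sweeps the residual is at most $2^{-(r+1)^q}$. Each sweep costs $O(r)$ calls, which gives the last term of (1.2). ∎

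### 4.2. A resisting oracle

The lower bounds use the classical device of choosing an orthonormal basis while the method runs [5, 7, 16].

Let $f_U$ be a $C^1$ map that depends on a matrix $U=[u_1,\dots,u_\nu]\in\mathbb R^{D\times\nu}$ with orthonormal columns. Its argument contains one or two vectors of $\mathbb R^D$, and possibly other variables. Given $0=\nu_0<\nu_1<\dots<\nu_q=\nu$, let $\mathcal V_j$ be the subspace of arguments whose $\mathbb R^D$-vectors are orthogonal to all $u_l$ with $l>\nu_j$.

We call $f_U$ a **chain of length $q$** if, for each $j<q$, replacing the columns $u_l$ with $l>\nu_{j+1}$ by zero leaves $f_U$ unchanged on $\mathcal V_j$.

**Lemma 4.2.** *Let $f_U$ be a chain of length $q$, and let $D\ge\nu+4q$. One can answer $q$ successive calls, choosing $U$ along the way, so that all answers agree with the final $f_U$ and all these calls have $x,v\in\mathcal V_{q-1}$.*

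*Proof.* When call $j$ arrives, choose the columns $u_l$ with $\nu_{j-1}<l\le\nu_j$. Take them orthonormal, orthogonal to the earlier columns, and orthogonal to the at most $4j$ vectors of $\mathbb R^D$ in calls $1,\dots,j$. The bound on $D$ makes this possible.

Later columns are chosen by the same rule. Hence the point and the direction of call $j$ lie in the final $\mathcal V_{j-1}$. On this subspace, $f_U$ is determined by the columns already chosen. So are its derivatives along the subspace. ∎

### 4.3. Three paths of matrices

We next construct paths that lead quickly from a known matrix to a hard one, while staying uniformly invertible and in Hessenberg form. The Hessenberg form matters because a method may probe any intermediate matrix.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. Put $\chi=1-\psi$.

Our operators act on two-column arrays $y=[y',y'']$, with the Frobenius inner product and norm. Let $A_0y=[y'',y']$ in the symmetric class, and $A_0y=y$ in the other two classes. For a power of two $k\ge2$, define
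$$
(B,T)=\begin{cases}(1,\ \log 2k)&\text{in the general class},\\ (k,\ k)&\text{in the symmetric class},\\ (k^2,\ k^2)&\text{in the definite class}.\end{cases} \tag{4.2}
$$

**Proposition 4.3.** *In each class there is a smooth family of operators $A(\tau)$ on $\mathbb R^{2k\times2}$ with the following properties. In the symmetric and definite classes the operators are symmetric.*

1. *$A(\tau)=A_0$ for $\tau\le\frac14$, and $A(\tau)$ is a constant $A_*$ for $\tau\ge T$.*
2. *$\|A(\tau)^{-1}\|\le C$, and $\|\partial_\tau^jA(\tau)\|\le CB^{1-j}$ for $0\le j\le3$.*
3. *If $y$ is supported in its first $l$ rows, then $A(\tau)y$ is supported in its first $l+1$ rows.*
4. *There are unit arrays $b$, supported in the first row, and $h$, supported in the last $k$ rows, such that $\xi=A_*^{-1}b$ satisfies $\langle h,\xi\rangle=1$ and $\|\xi\|^2\le3$.*

*Proof.* **General class.** Let $G_i(\theta)$ be the rotation by $\theta$ in the coordinates $i,i+1$. Let $o(i)$ be the exponent of the largest power of two dividing $i$. Using the Givens parametrization of orthogonal Hessenberg matrices [11], set
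$$
Q(\tau)=G_1(\theta_1)\cdots G_{2k-1}(\theta_{2k-1}),\qquad \theta_i=\tfrac\pi2\,\psi(\tau-o(i)),
$$
and $A(\tau)y=Q(\tau)y$. The matrix $Q(\tau)$ is orthogonal and upper Hessenberg.

For an integer $l$ and $\tau\in[l,l+1]$, the rotations with $o(i)>l$ are trivial. So $Q(\tau)$ is block diagonal with blocks of order $2^{l+1}$. In each block only one angle varies. The derivatives of $Q$ are therefore bounded independently of $k$.

For $\tau\ge T$ all angles equal $\pi/2$, and $Q^{-1}e_1=\pm e_{2k}$. Take $b=[e_1,0]$ and $h=\xi$.

**The other two classes.** Define a lower bidiagonal matrix $Z$ of order $2k$ by
$$
(Zz)_1=z_1,\qquad (Zz)_2=kz_2-\sqrt k\,z_1,\qquad (Zz)_l=k(z_l-z_{l-1})\quad(l\ge3).
$$
Then $\|Z\|\le2k$. The solution of $Zz=g$ has $z_1=g_1$ and
$$
z_l=\frac{g_1}{\sqrt k}+\frac1k\sum_{i=2}^lg_i\qquad(l\ge2).
$$
Hence $\|Z^{-1}\|_F^2\le5$. The vector $\bar\xi=Z^{-1}e_1=(1,k^{-1/2},\dots,k^{-1/2})^T$ satisfies $\|\bar\xi\|^2\le3$. Let $\bar h$ have the entry $k^{-1/2}$ in its last $k$ positions and zero elsewhere. Then $\langle\bar h,\bar\xi\rangle=1$.

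In both classes take $\xi=[\bar\xi,0]$, $h=[\bar h,0]$ and
$$
A(\tau)=A_0+\psi(\tau/T)(A_*-A_0).
$$

In the definite class, let $A_*y=Z^TZy$ and $b=[e_1,0]$. Since $Z^Te_1=e_1$, we have $A_*\xi=b$. Moreover $A(\tau)\succeq I/5$ and $\|A_*\|\le4k^2$.

In the symmetric class, let $A_*y=[Z^Ty'',Zy']$ and $b=[0,e_1]$. Then $A_*\xi=b$ and $\|A_*\|\le2k$. The operator $A(\tau)$ has the same form as $A_*$, with $Z$ replaced by $Z_\theta=(1-\theta)I+\theta Z$ for some $\theta\in[0,1]$. Write $\tilde z_1=z_1/\sqrt k$ and $\tilde z_l=z_l$ for $l\ge2$. Then
$$
\langle Zz,z\rangle=\frac k2\Bigl(\tilde z_1^2+\tilde z_{2k}^2+\sum_{l=2}^{2k}(\tilde z_l-\tilde z_{l-1})^2\Bigr)\ge0 .
$$
Therefore $\|Z_\theta z\|^2\ge(1-\theta)^2\|z\|^2+\theta^2\|Zz\|^2\ge\|z\|^2/6$.

The derivative bounds follow from $T=B$ and $\|A_*\|\le CB$. Property 3 holds because $Z$, $Z^T$ and $Z^TZ$ are tridiagonal. ∎

The first path explains the logarithm in (1.2). It turns the identity into a signed cyclic shift of order $2k$ in time $\log 2k$, at bounded speed. No matrix along the way offers a shortcut through the Krylov sequence.

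The matrix $Z$ also gives the classical start-up cost in the form that we need.

**Proposition 4.4.** *If $K\ge5$ and $r$ is large enough, then $N(\varepsilon)\ge cr$ in all three classes.*

*Proof.* Take the largest power of two $k$ with $6k+4\le r$. On $\mathbb R^r$, with $x_0=0$, let
$$
f_U(x)=x+U(Z^TZ-I)U^Tx-u_1,\qquad U\in\mathbb R^{r\times2k}.
$$
This is a chain of length $k+1$, with levels $\nu_j$ equal to $0,1,\dots,k,2k$. By Lemma 4.2, the points of the first $k+1$ calls can be kept orthogonal to $U\bar h$. They are then at distance at least $1$ from the root $U\bar\xi$. Since $J\succeq I/5$, their residuals are at least $1/5=\|f_U(0)\|/5$.

Rescale so that $J\succeq\mu I$ and $\|f_U(0)\|=5\mu^2/M$. Extend the map to $\mathbb R^n$ by letting it act as $\lambda I$ on the remaining coordinates. The resulting problem is in the definite class, which is contained in the other two. ∎

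The same extension by $\lambda I$ is understood below.

### 4.4. A lower bound for the damped phase

We now place many copies of these matrix paths along one Newton path. Successive linear systems are linked by gates, as in [5]. The path itself is hidden in a thin tube [13] whose course is random [1].

The unknown is
$$
x=(y,w,s)\in\mathbb R^{D\times2}\times\mathbb R^d\times\mathbb R,\qquad D=10kB .
$$
The variable $s$ is a clock, and the interval $[0,P\ell]$ is divided into $P$ *epochs* of length $\ell=2T+2B+3\le7T$. In each epoch, $B$ hard matrices are built up simultaneously in the variable $y$. The corresponding linear systems must then be solved one after another. Solving the last one reveals where the variable $w$ moves next. The matrices are then dismantled.

Epoch $p$ has a matrix $U^{(p)}=[U_1,\dots,U_B]\in\mathbb R^{D\times2kB}$ with orthonormal columns. It also has a *key* $a_p$ in the unit ball of $\mathbb R^d$. We put $a_0=0$. For $s\in[(p-1)\ell,p\ell]$, let $\tau$ be the distance from $s$ to the nearer end of this interval, and define
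$$
\begin{aligned}
\mathcal A(s)y&=A_0y+\sum_{i=1}^BU_i\,(A(\tau)-A_0)(U_i^Ty),\\
\alpha_i(s)&=\psi(\tau-T-i+1)\quad(1\le i\le B),\qquad \beta(s)=\psi(\tau-T-B),\\
a(s)&=a_{p-1}+\psi\bigl(s-(p-1)\ell-T-B-1\bigr)(a_p-a_{p-1}).
\end{aligned}
$$
These functions are smooth, because the functions of $\tau$ are constant near the ends and near the midpoint of the epoch. We extend them as constants outside $[0,P\ell]$. The curve $a(s)$ moves only in the *middle unit interval* of an epoch, and $\beta=1$ on a neighborhood of that interval.

Put $b_i=U_ib$, $h_i=U_ih$ and $\xi_i=U_i\xi$. Fix a smooth compactly supported function $\sigma$ with $\sigma(t)=t$ for $|t|\le2$. Define the gates and cutoffs
$$
g_0=1,\qquad g_i(y)=\psi(\langle h_i,y\rangle),\qquad \zeta(y)=\chi\Bigl(\frac{\|y\|^2}{16B^2}\Bigr),
$$
$$
G(x)=\chi\Bigl(\frac{\|y\|^2}{16B}\Bigr)\,\chi\bigl(16\|w-a(s)\|^2\bigr)\,\bigl[1-\beta(s)(1-g_B(y))\bigr].
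$$
Let $w_1$ denote the first coordinate of $w$, and set
$$
\begin{aligned}
\Phi(x)={}&\tfrac12\langle A_0y,y\rangle+\tfrac12\zeta(y)\langle(\mathcal A(s)-A_0)y,y\rangle\\
&-\sum_{i=1}^B\alpha_i(s)\,g_{i-1}(y)\,\sigma(\langle b_i,y\rangle)+\tfrac12\langle b,\xi\rangle\sum_{i=1}^B\alpha_i(s)^2\\
&+w_1+G(x)\bigl(\tfrac12\|w-a(s)\|^2-w_1\bigr)+\tfrac12(s-P\ell)^2 .
\end{aligned} \tag{4.3}
$$
The problem is
$$
f(x)=\nabla\Phi(x)+\Bigl(\tfrac12\zeta(y)\bigl(\mathcal A(s)-\mathcal A(s)^T\bigr)y,\ 0,\ 0\Bigr),\qquad x_0=0. \tag{4.4}
$$
All terms involving $U^{(p)}$ vanish near the ends of epoch $p$, so $f$ is smooth. In the symmetric and definite classes, $f=\nabla\Phi$. We write $f_y,f_w,f_s$ for the three components of $f$.

**Lemma 4.5.** *There are absolute constants $C_1,C_2\ge1$ and an absolute integer $C_3\ge1$ such that, for all matrices $U^{(p)}$ and all keys:*

1. *$J$ is $C_2$-Lipschitz and $\|J(x)\|\le CB$ everywhere.*
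2. *$\|f(0)\|=P\ell$, and Assumption 2 holds with $\mu=1/C_1$. In the definite class, $J(0)=I$.*
3. *If $\|f(x)\|<1$, then $G(x)>0$ and $s>(P-C_3)\ell$.*
4. *Within epoch $p$, $f$ is a chain of length $q=(k+1)B$ with respect to $U^{(p)}$, and $\langle h_B,y\rangle=0$ on $\mathcal V_{q-1}$. The same holds if $G$ is replaced by zero.*

*Proof.* (1) Consider the second term of (4.3). It is supported in $\|y\|\le4B$. By Proposition 4.3(2), its derivatives of order $j\le3$ in $(y,s)$ are bounded by $CB^{3-j}$.

The $i$th term of the first sum depends on $y$ only through $\langle h_{i-1},y\rangle$ and $\langle b_i,y\rangle$. These are orthonormal coordinates, and different terms use different ones. At each $s$, at most one $\alpha_i$ is varying. Hence the second and third derivatives of both sums are bounded by $C$.

The term containing $G$ is supported in $\|w\|\le5/4$, and its derivatives of order at most three are bounded by $C$. The last term of (4.4) is nonzero only in the general class. There $B=1$, and its first two derivatives are bounded by $C$. The remaining terms of $\Phi$ are fixed polynomials of degree at most two.

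(2) Let $\Gamma(s)=\sum_i\alpha_i(s)\xi_i$ and $F(s)=\sum_i\alpha_i(s)b_i$. Then $\mathcal A(s)\Gamma(s)=F(s)$ and $\|\Gamma(s)\|^2\le3B$. At each $s$, either $\Gamma(s)=0$ or $\mathcal A'(s)=0$.

On the support of $\alpha_i$ with $i\ge2$ we have $\alpha_{i-1}=1$. On the support of $\beta$ we have $\alpha_B=1$. Consequently, near the curve $(\Gamma(s),a(s),s)$, every gate with a nonzero coefficient equals $1$. Also $\zeta=G=1$ there, and $\sigma$ acts as the identity. With $\hat y=y-\Gamma(s)$ and $\hat w=w-a(s)$, differentiation gives
$$
f(x)=\Bigl(\mathcal A(s)\hat y,\ \ \hat w,\ \ s-P\ell-\langle F'(s),\hat y\rangle-\langle a'(s),\hat w\rangle+\tfrac12\langle\mathcal A'(s)\hat y,\hat y\rangle\Bigr). \tag{4.5}
$$
On the curve, $f=(0,0,s-P\ell)$. So the curve, for $0\le s\le P\ell$, is the Newton path from $0$.

In the variables $(\hat y,\hat w,s)$, the Jacobian on the curve is block lower triangular. Its diagonal blocks are $\mathcal A(s)$, $I$ and $1$, and its last row is bounded. Its inverse is therefore bounded. The change of variables is a shear with $\|\Gamma'\|,\|a'\|\le C$, so $\|J^{-1}\|\le C_1$ on the curve. Finally, $J(0)=\operatorname{diag}(A_0,I,1)$.

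(3) If $G(x)=0$, then $\nabla G(x)=0$ because $G\ge0$. In that case $f_w$ is a unit vector. Thus $\|f(x)\|<1$ implies $G(x)>0$, and hence $\|y\|^2\le12B$. Since $\|\mathcal A'\|\le C$, differentiating (4.3) in $s$ gives $|f_s-(s-P\ell)|\le CB\le C\ell$. The bound on $s$ follows.

(4) Use $k+1$ levels for each block $U_i$. The first $k$ levels add one column each, and the last adds the remaining $k$ columns. By (4.3) and (4.4),
$$
f_y=A_0y+\zeta(y)(\mathcal A(s)-A_0)y+(\text{scalar})\,y+\sum_i(\text{scalar})\,b_i+\sum_i(\text{scalar})\,h_i .
$$
The vector $\mathcal A(s)^Ty$ does not occur. The coefficient of $b_i$ contains the factor $g_{i-1}(y)$, and the coefficient of $h_i$ contains the factor $\psi'(\langle h_i,y\rangle)$. The scalars, as well as $f_w$ and $f_s$, depend on $U^{(p)}$ only through $(U^{(p)})^Ty$.

At level zero, the only column that can appear in $f_y$ is the first one, through $b_1$. At level $l\le k$ of block $i$, we have $\langle h_j,y\rangle=0$ for all $j\ge i$. Hence no $h_j$ with $j\ge i$ and no $b_j$ with $j>i$ appears. By Proposition 4.3(3), the only new column is column $l+1$ of $U_i$. At the last level of block $i<B$, the only new column is the first column of $U_{i+1}$, through $b_{i+1}$. This is the chain property.

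Finally, $h_B$ is built from the columns added at the very last level. ∎

**Proposition 4.6.** *Let $r$ be large enough, $40kB\le r$ and $K\le2^{r/4}$. Then, in the class corresponding to (4.2),*
$$
N(\varepsilon)\ge kB\,(cK/T-C).
$$
*The bound remains true if the class is restricted to problems with $\|J(x)\|\le\max\{\lambda,CB\mu\}$ for all $x$.*

*Proof.* Take $d=\lfloor r/2\rfloor-1$, so that the dimension $2D+d+1$ is at most $r$. Take $P=\lfloor K/(C_1^2C_2\ell)\rfloor$. We may assume $P>C_3$, since otherwise the claimed bound is trivial.

By Lemma 4.5, the problem (4.4) belongs to the class after rescaling. The inequality $\|f\|\ge1$ before rescaling implies $\|f\|\ge\mu^2/M$ afterwards. It suffices to show that $\|f\|\ge1$ can be enforced at each of the first $(P-C_3)q$ calls of any method.

Draw $a_1,\dots,a_P$ independently and uniformly from the unit ball. Assign each call to an epoch containing its clock value $s$, or to the nearest epoch if there is none. Each epoch applies Lemma 4.2 to the first $q$ calls assigned to it, after which its matrix is completely fixed. This is possible because $D\ge2kB+4q$.

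When a call arrives, let $p$ be the first epoch that has so far received fewer than $q$ calls. This index never decreases, and $p\le P-C_3$. We answer the call in one of three ways.

- **The clock $s$ lies before the middle interval of epoch $p$.** We give the true answer. It involves only keys with index less than $p$.
- **The clock $s$ lies in that middle interval.** Here $\beta=1$ near $s$, and $\langle h_B,y\rangle=0$ by Lemmas 4.2 and 4.5(4). So $G$ vanishes near $x$. We give the true answer, which involves no key.
- **The clock $s$ lies after that middle interval.** We answer as if $G$ were identically zero.

This simulation reads a key only after $p$ has passed its index. Given the history, the keys $a_p,\dots,a_P$ are therefore still independent and uniform.

In the third case, $a(s)$ is a convex combination of at most two of these unread keys. One of them has coefficient at least $1/2$. Conditionally on the other, the event $\|w-a(s)\|\le1/4$ confines it to a ball of radius at most $1/2$. This event has probability at most $2^{-d}$. Outside it, $G$ does vanish near $x$, and the simulated answer is correct.

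The number of calls is at most $Pq\le Kr<2^d$. So there are keys for which none of these events occurs. Fix such keys, and complete the matrices $U^{(p)}$ by the rule of Lemma 4.2. The simulation is now a true run of the method on a fixed problem.

At calls of the third kind, $G=0$. At all other calls, $s\le(P-C_3)\ell$. By Lemma 4.5(3), $\|f\|\ge1$ at every call. Since $q\ge kB$ and $\ell\le7T$, the bound follows. ∎

### 4.5. A lower bound for the local phase

Near the solution, symmetry no longer helps. The Jacobian can be altered inside any neighborhood of the root that the method has not yet visited.

**Proposition 4.7.** *If $K\ge C$ and $r$ is large enough, then in all three classes*
$$
N(\varepsilon)\ge c\,\frac r{\log r}\,\log\log\frac1\varepsilon-Cr .
$$

*Proof.* Work in $\mathbb R^r$ and let $k=\lfloor r/5\rfloor$. Let $\rho_0\le1/10$ be a small absolute constant, and put $\rho_{i+1}=\rho_i^{k+2}$. We construct smooth functions $\phi_i$ and nested ellipsoids
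$$
\mathcal E_i=\{x:\|R_i(x-z_i)\|\le\rho_i\}
$$
with two properties. First, $\phi_i=\frac12\|R_i(x-z_i)\|^2+\text{const}$ on $\mathcal E_i$. Second, the first $ik$ calls of the method on $\nabla\phi_i$ lie outside $\mathcal E_i$.

Start with $R_0=I$, $\|z_0-x_0\|=1$ and $\phi_0=\frac12\|x-z_0\|^2$. Given $\phi_i$, write $\rho=\rho_i$ and $y=R_i(x-z_i)/\rho$. Set
$$
\phi_{i+1}=\phi_i+\rho^3\chi(\|y\|^2)\bigl(\tfrac12y^TWy-u_1^Ty\bigr),\qquad
W=\sum_{l=1}^{k-1}(u_lu_{l+1}^T+u_{l+1}u_l^T).
$$
The added term is supported inside $\mathcal E_i$, so the earlier answers do not change. In the variable $y$, the gradient is a chain of length $k$. By Lemma 4.2, the orthonormal vectors $u_l$ can be chosen so that the next $k$ calls satisfy $u_k^Ty=0$.

For $\|y\|\le1/2$, the function $\phi_{i+1}$ is a quadratic with minimizer $y^*=\rho(I+\rho W)^{-1}u_1$. Cramer's rule and Hadamard's inequality give
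$$
|u_k^Ty^*|=\frac{\rho^k}{\det(I+\rho W)}\ge\rho^k .
$$
Let $z_{i+1}$ be the point corresponding to $y^*$, and let $R_{i+1}=(I+\rho W)^{1/2}R_i$. On $\mathcal E_{i+1}$ we have
$$
\|y-y^*\|\le\rho^{k+1}(1-2\rho)^{-1/2}<\rho^k .
$$
So $\mathcal E_{i+1}$ lies in $\{\|y\|<1/2\}$ and contains none of the calls made so far. This completes the induction.

For small $\rho_0$, the singular values of every $R_i$ lie in $[1/2,2]$. The Hessian of the $i$th added term then has norm at most $C\rho_i$, so $\nabla^2\phi_i\succeq I/2$ everywhere. The third derivatives of the added terms are bounded by $C$ and are supported in disjoint shells. Hence $f=\nabla\phi_i$ is in the definite class with $\mu=1/2$, an absolute constant $M\ge1$, and $\|f(x_0)\|=1$.

The root of $f$ is $z_i$. Outside $\mathcal E_i$ we have $\|f\|>\rho_i/4\ge\rho_i\mu^2/M$. Therefore $N(\varepsilon)\ge ik$ whenever $\rho_0^{(k+2)^i}\ge\varepsilon$, which gives the result. ∎

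### 4.6. The optimal evaluation count

**Theorem 4.8.** *There are absolute constants $c,C,r_0,K_0$ with the following property. Let*
$$
n\ge r\ge r_0,\qquad K_0\le K\le2^{r/4},\qquad 0<\varepsilon\le\tfrac14 .
$$
*For deterministic methods and problems satisfying Assumptions 1–4,*
$$
c\,\Lambda\le N(\varepsilon)\le C\,\Lambda,\qquad
\Lambda=r+K\,\omega(r)+\frac r{\log r}\,\log\log\frac1\varepsilon ,
$$
*where*
$$
\omega(r)=\begin{cases}r/\log r&\text{in the general class},\\ r^{1/2}&\text{in the symmetric class},\\ r^{1/3}&\text{in the definite class}.\end{cases}
$$
*The upper bound is attained by Algorithm 3.1 and holds for every $K>0$.*

*Proof.* The upper bound is Proposition 4.1.

For the lower bound, apply Proposition 4.6 with the largest power of two $k$ such that $40kB\le r$. Then $kB$ is of order $r$. By (4.2), $T$ is of order $\log r$, $r^{1/2}$ and $r^{2/3}$ in the three classes. Hence $N(\varepsilon)\ge cK\omega(r)-Cr$.

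Proposition 4.7 gives the corresponding bound for the last term of $\Lambda$. Proposition 4.4 gives $N(\varepsilon)\ge cr$, which absorbs both subtracted terms. ∎

Proposition 4.6 also shows when recycling gains nothing in the worst case. Take $r=n$ and $\lambda=\mu$, and impose $\|J(x)\|\le\kappa\mu$, where $\kappa\ge C$ and $C\kappa\le K\le2^{n/4}$. Choosing $B$ to be of the order of a small multiple of $\kappa$ gives the lower bounds

- $cK\sqrt\kappa$ in the definite class, if $\kappa\le n^{2/3}$;
- $cK\kappa$ in the symmetric class, if $\kappa\le n^{1/2}$.

Up to constants, these are the costs of Step 2 of Algorithm 3.1 when each system is solved from scratch by conjugate gradients or MINRES, respectively. In the general class $B=1$, so the lower bound of order $Kr/\log r$ already holds with $\|J\|/\mu$ bounded by an absolute constant, once $K\ge C\log r$.

## 5. Concluding remarks

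Theorem 4.8 ties together the two ideas behind nlTGCR. Under Assumptions 1–4, keeping old Jacobian information saves only a logarithmic factor in the worst case unless the Jacobian is symmetric. With symmetry, one Krylov subspace stays useful for polynomially many damped steps. Using it as a shifted preconditioner and refreshing it periodically is optimal up to a constant.

The scope of the result is limited in three ways.

- The lower bounds are proved for deterministic methods only.
- The upper bound assumes exact arithmetic and stores $O(r)$ vectors. We make no claim that nlTGCR with a short window attains it.
- The problems of Section 4.4 are required to be nonsingular only along the Newton path. Uniform invertibility on all of $\mathbb R^n$ defines a smaller class, for which other global methods are available in the symmetric case [22, 23]. We have not determined the optimal joint dependence on $r$ and $K$ for that class.
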